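\documentclass[a4paper,11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\VC}{\mathrm{VC}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{definition}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Active learning by rejection at almost every cost:\\
the minimax exponents of an arbitrary nonparametric model}
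\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active learning saves labels by requesting them near the decision boundary.
In nonparametric classification, the saving is usually established for one
smoothness class at a time, under margin and density assumptions. We determine
it for an arbitrary class of regression functions, when a vanishing fraction
of the misclassification costs may be left out. A single exponent $\kappa$,
which measures the complexity of a typical level set, governs the problem:
whenever $\kappa>0$, the minimax exponents are $2/(2+\kappa)$ for active
learning and $2/(3+\kappa)$ for passive learning. The active rate is attained
by a rejection algorithm that uses a passive classifier as a black box.
Averaged over the cost, this algorithm satisfies an oracle inequality with
remainder of order $1/N$, up to logarithms, for every distribution. We compute
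$\kappa$ for H\"older and Sobolev classes. In particular, for a Lipschitz
regression function in dimension $d$, a polynomial-time algorithm without
tuning parameters attains the rate $N^{-2/(d+1)}$, up to logarithms, at almost
every cost, with no margin assumption and no assumption on the marginal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many classification problems, instances are plentiful and labels are
expensive. An \textit{active} learner chooses where to spend a budget of $N$
labels. Most active methods maintain an \textit{uncertain region}, on which
the prediction is still undecided, and sample from it.

\citet{DHNS22} proposed to obtain this region by \textit{rejection}: train a
predictor, keep its confident predictions, and start again on the instances
it rejects. Any learning method can serve as the predictor, and their
experiments use support vector machines, forests and nearest neighbours. Their
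theorem concerns histograms. It gives the rate $N^{-2/(d+1)}$, against
$N^{-2/(d+2)}$ for passive learning, under three assumptions: the regression
function $\eta$ is Lipschitz, the marginal has a density bounded above and
below, and the score $\max(\eta,1-\eta)(X)$ has a bounded density. Their work
leaves open what rejection can achieve with other learners and other models,
and how much of the gain is due to the last two assumptions.

Our starting point is their third assumption. The usual margin condition
concerns the level $1/2$ only, whereas this one controls the mass near
\emph{every} level of $\eta$. The other levels are decision boundaries too:
$\{\eta\geq\tau\}$ is the optimal rule when the two types of error cost $\tau$
and $1-\tau$, or when the class proportions change after training. A
distribution cannot be concentrated near many levels at once. Likewise, in
many models a function cannot put all its complexity at many levels at once.
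We therefore study active learning at a \emph{typical} threshold $\tau$.

This question can be answered for every nonparametric model. We attach to any
class of regression functions an exponent $\kappa$, and prove that the active
and passive minimax rates are
\[
N^{-2/(2+\kappa)}\qquad\text{and}\qquad N^{-2/(3+\kappa)}
\]
at the level of exponents, as soon as $\kappa>0$. No convexity, smoothness or
geometry is required. For Lipschitz functions $\kappa=d-1$, which gives back
the two rates above. The passage from $d+2$ to $d+1$ is thus one case of a
general law.

Section~\ref{sec:background} reviews related work and lists the contributions.
Section~\ref{sec:algo} presents the algorithm and its guarantees.
Section~\ref{sec:practical} deals with implementation, and
Section~\ref{sec:conclusion} with what remains open. The proofs are in the
Appendix.

\section{Background}
\label{sec:background}

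\subsection{Active learning}

Nonparametric rates were first obtained for smooth boundaries by \citet{CN08}
and for smooth regression functions by \citet{Minsker12}. Suppose that $\eta$
is $\beta$-H\"older and that the margin exponent is one. Under a strong
density assumption, the active minimax rate is
$N^{-2\beta/(2\beta+d-\beta\wedge1)}$ up to logarithms
\citep{Minsker12,LCK17}, and the passive one is $N^{-2\beta/(2\beta+d)}$
\citep{AT07}. At a prescribed threshold, both assumptions matter. Without the
density assumption, the active rate falls to $N^{-2\beta/(2\beta+d)}$
\citep{LCK17}. If the margin condition allows ties, the gain over passive
learning can disappear even under strong density \citep{KYZ22}.

For a class of classifiers of VC dimension $V$ that contains the Bayes rule,
\citet{HY15} obtain the rate $V/N$, up to logarithms, at margin exponent one.
Their method requests many labels within very small cells. \citet{Hanneke25}
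determines the leading term of the agnostic label complexity of VC classes.
Methods based on a regression oracle, such as that of \citet{ZN22}, have
guarantees that involve a disagreement coefficient. These results concern a
prescribed threshold, and do not describe how the complexity of a model is
shared among its level sets.

\subsection{Classification with reject option}

The optimal rule with a reject option abstains when $\eta$ lies between two
thresholds \citep{Chow70,HW06}. One may instead prescribe the rejection rate
\citep{DH20}. \citet{BZ21} showed that abstention yields fast rates without a
margin assumption. Working with all thresholds together is also classical in
passive learning. Averaging over the cost turns classification into least
squares regression \citep{LZ05}, and a bounded density of $\eta(X)$ gives fast
rates in ranking \citep{CLV08}.

\subsection{Active learning with reject option}

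\citet{PZ21}, \citet{SGJ21} and \citet{ZN22} study active learners whose output
may abstain. In \citet{DHNS22}, rejection only serves to select the sampling
region, and the output is an ordinary classifier assembled from nested
regions. We keep their architecture, but define the rejection step by
cost-sensitive classifiers. As a result, the algorithm only has to learn
$O(\log N)$ level sets of $\eta$, which can be much easier than learning
$\eta$.

\subsection{Contributions}

\begin{itemize}
\item We give a rejection algorithm that turns the standard passive oracle
inequality of any base learner into a fast active one
(Theorem~\ref{theo:oracle}). After averaging over the threshold, no assumption
on the distribution remains (Corollary~\ref{cor:average}).
\item We determine the active and passive minimax exponents at typical
thresholds for every model with $\kappa>0$ (Theorem~\ref{theo:main}). This is
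the main result.
\item We compute $\kappa$ for H\"older and Sobolev classes
(Theorem~\ref{theo:smooth}). The H\"older exponent known under margin and
strong density assumptions turns out to hold at almost every threshold
without either of them.
\end{itemize}

\section{Active learning algorithm with rejection}
\label{sec:algo}

\subsection{Notations and definitions}

Let $(X,Y)$ take values in $\X\times\{0,1\}$, with marginal $\Pi$ and
regression function $\eta(x)=P(Y=1|X=x)$. For a threshold $\tau\in[0,1]$, the
risk of a classifier $g:\X\to\{0,1\}$ is
\[
\tau P(g(X)=1,Y=0)+(1-\tau)P(g(X)=0,Y=1)=\E[(\tau-Y)g(X)]+(1-\tau)\E Y\enspace.
\]
It is minimized by $g^*_\tau=\one_{\{\eta\geq\tau\}}$. The excess risk on a
set $A$ is
\[
\Ex_\tau(g;A)=\int_A|\eta-\tau|\,\one_{\{g\neq g^*_\tau\}}\,d\Pi\enspace,
\]
and $\Ex_\tau(g)=\Ex_\tau(g;\X)$. The \textit{margin constant} at $\tau$ is
\[
M(\tau)=\sup_{u>0}\ \frac{\Pi(|\eta-\tau|\leq u)}{u}\ \in[1,\infty]\enspace.
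\]
Write $|T|$ for the Lebesgue measure of a set of thresholds. For \emph{every}
distribution, the Hardy--Littlewood maximal inequality applied to the law of
$\eta(X)$ gives
\begin{equation}
\label{eq:HL}
|\{\tau:\ M(\tau)>\lambda\}|\leq 6/\lambda\qquad(\lambda>0)\enspace.
\end{equation}

A learner knows $\Pi$, $\tau$ and $N$, and may be randomized. An
\textit{active} learner makes at most $N$ requests. At each of them it chooses
a set $A$ with $\Pi(A)>0$, based on the past, and receives a fresh pair
$(X,Y)$ with $X\sim\Pi(\cdot|A)$. A \textit{passive} learner always chooses
$A=\X$. As usual for abstract classes, we take points and the classifiers
constructed below to be measurable. The letters $c,C$ denote positive
constants, and $\widetilde O$ hides constants and powers of $\log N$.

A \textit{model} is a set $\F$ of functions from $\X$ to $[0,1]$. We say that
$\F$ \textit{$(\tau,t)$-shatters} $x_1,\dots,x_m$ if, for every
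$v\in\{-1,1\}^m$, some $f\in\F$ satisfies $v_i(f(x_i)-\tau)\geq t$ for all
$i$. Let $\VC_{\tau,t}(\F)$ be the supremum of such $m$. Its supremum over
$\tau$ is a scale-sensitive dimension of \citet{ABCH97}. We modify it by
letting each function withdraw from a small set of levels.

\begin{definition}[Typical level dimension]
\label{def:dimension}
For $t,\delta\in(0,1)$, let
\[
V(t,\delta)=\min_{(T_f)}\ \sup_{\tau\in[0,1]}\
\VC_{\tau,t}\big(\{f\in\F:\ \tau\in T_f\}\big)\enspace,
\]
where the minimum is over families $(T_f)_{f\in\F}$ of Borel subsets of $[0,1]$
with $|T_f|\geq1-\delta$. The \emph{level exponent} of $\F$ is
\[
\kappa=\lim_{\gamma\downarrow0}\kappa(\gamma),\qquad
\kappa(\gamma)=\limsup_{t\downarrow0}\frac{\log(2+V(t,t^\gamma))}{\log(1/t)}
\enspace.
\]
\end{definition}

The limit exists in $[0,\infty]$ because $\kappa(\gamma)$ is nondecreasing.

\subsection{Overall description of the algorithm}
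\label{subsec:algo}

Let $K=\lceil\log_2N\rceil$, $J=\lceil\log_2K\rceil$, $\Gamma=2K(J+1)+1$ and
$n=\lfloor N/\Gamma\rfloor$. We take $N$ large enough that $n\geq2$. The
algorithm uses the levels $\tau$ and $\tau\pm2^{-i}$ for $1\leq i\leq K+J$.
Let $\Lambda(\tau)$ be the set of those that lie in $[0,1]$.

A call $\Fit(A,\sigma)$ requests $n$ labeled points from $\Pi(\cdot|A)$ and
returns the classifier trained on them by a passive \textit{base learner}, for
the threshold $\sigma$. It returns the constant $0$ if $\sigma>1$, the constant
$1$ if $\sigma<0$, and any constant if $\Pi(A)=0$.

The initial uncertain region is $A_1=\X$. Step $k=1,\dots,K$ is as follows.
\begin{itemize}
\item Start from $U_{-1}=D_{-1}=A_k$. For $j=0,\dots,J$, set
\begin{align*}
U_j&=U_{j-1}\cap\{\Fit(U_{j-1},\tau+2^{-k-j})=1\}\enspace,\\
D_j&=D_{j-1}\cap\{\Fit(D_{j-1},\tau-2^{-k-j})=0\}\enspace.
\end{align*}
\item Define $\hat g=1$ on $U_J$ and $\hat g=0$ on $D_J\setminus U_J$.
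\item Reject the other points: $A_{k+1}=A_k\setminus(U_J\cup D_J)$.
\end{itemize}
Finally, set $\hat g=\Fit(A_{K+1},\tau)$ on $A_{K+1}$. There are $\Gamma$
calls, so the budget is respected.

The inner loop is what produces the fast rate. The first classifier, at level
$\tau+2^{-k}$, may be inaccurate because many points lie near that level.
However, few of the points it retains lie near the next level. The second
classifier therefore faces a better margin, the third a better one still, and
$O(\log\log N)$ calls are enough to reach the fast rate.

\subsection{Theoretical guarantees}

\subsubsection{Assumptions}

We only ask that the base learner satisfy a passive, margin-dependent risk
bound of the usual kind \citep[see][]{MN06}.

\begin{ass}[Base learner]
\label{ass:base}
There are $a\geq0$, $r\geq N^{-1/2}$ and $\zeta\geq0$ such that, for each
$\sigma\in\Lambda(\tau)$ and each $A$ with $\Pi(A)>0$, with probability at
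least $1-\zeta$ the classifier $g=\Fit(A,\sigma)$ satisfies
\begin{equation}
\label{eq:base}
\Ex_\sigma(g;A)\leq a+u\,\Pi(A\cap\{|\eta-\sigma|\leq u\})+\Pi(A)\frac{r^2}{u}
\qquad\text{for all }u\in(0,1]\enspace.
\end{equation}
\end{ass}

\begin{prop}
\label{prop:base}
Let $\zeta\in(0,1/2]$. Assumption~\ref{ass:base} holds in the following cases.
\begin{enumerate}
\item[(i)] The base learner minimizes $\sum_i(\sigma-Y_i)g(X_i)$ over a set
$\G_\sigma$ of at most $G$ classifiers. For any $t\geq0$, one can take
\[
a=3\max_{\sigma\in\Lambda(\tau)}\min_{g\in\G_\sigma}
\Ex_\sigma\big(g;\{|\eta-\sigma|\geq t\}\big),\qquad
r^2=\frac{12\log(G/\zeta)}{n}+18t^2\enspace.
\]
\item[(ii)] It thresholds an estimator $\hat\eta$ which, for each $A$,
satisfies $\int(\hat\eta-\eta)^2d\Pi(\cdot|A)\leq r^2$ with probability at
least $1-\zeta$, where $r\geq N^{-1/2}$. Then $a=0$.
\item[(iii)] It trains $H$ learners on $\lfloor n/2\rfloor$ points and selects
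one by empirical risk on the others. If one of the $H$ learners satisfies the
assumption with $(a,r^2,\zeta)$, the selected classifier satisfies it with
$(3a,\ 12r^2+48\log(H/\zeta)/n,\ 2\zeta)$.
\end{enumerate}
\end{prop}

\subsubsection{Rates of convergence}

The first result holds at every threshold.

\begin{theo}
\label{theo:oracle}
Under Assumption~\ref{ass:base}, the algorithm of Section~\ref{subsec:algo}
satisfies
\[
\E\,\Ex_\tau(\hat g)\leq C\big(a\log N+M(\tau)\,r^2\log^2N\big)+\Gamma\zeta
\enspace,
\]
where $C$ is an absolute constant.
\end{theo}

A single passive call gives only $a+2M(\tau)^{1/3}r^{4/3}$. Rejection thus
replaces $r^{4/3}$ by $r^2$, without knowing $a$, $r$ or $M(\tau)$. By
\eqref{eq:HL}, the margin constant disappears on average.

\begin{cor}
\label{cor:average}
Let the base learner minimize the empirical risk over a set $\G$ of $G$
classifiers, and let $\hat g_\tau$ be the output at threshold $\tau$. For every
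distribution of $(X,Y)$,
\[
\int_0^1\E\,\Ex_\tau(\hat g_\tau)\,d\tau\leq
C\log^2N\int_0^1\min_{g\in\G}\Ex_\tau(g)\,d\tau
+C\log^5N\ \frac{\log(NG)}{N}\enspace.
\]
\end{cor}

We now define minimax exponents at typical thresholds. As in Sard's theorem,
the exceptional levels depend on the function but not on the marginal.

\begin{definition}
\label{def:rate}
An exponent $\rho\geq0$ is \emph{attainable} on $\F$ if there are $\gamma>0$
and a learner with the following property. For all large $N$ and all
$\eta\in\F$, there is a Borel set $T\subset[0,1]$ with $|T|\geq1-N^{-\gamma}$
such that
\[
\E\,\Ex_\tau(\hat g)\leq N^{-\rho}\qquad\text{for all $\tau\in T$ and all
$\Pi$ with $M(\tau)\leq N^\gamma$.}
\]
Let $\rho_{\rm act}(\F)$ and $\rho_{\rm pas}(\F)$ be the suprema of the
exponents attainable by active and by passive learners.
\end{definition}

For any given $\Pi$, the condition on $M(\tau)$ excludes thresholds of measure
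at most $6N^{-\gamma}$. An attainable rate therefore applies to every marginal.

\begin{theo}
\label{theo:main}
Let $\F$ be any model, with level exponent $\kappa$. If $0<\kappa\leq\infty$,
then
\[
\rho_{\rm act}(\F)=\frac{2}{2+\kappa}\qquad\text{and}\qquad
\rho_{\rm pas}(\F)=\frac{2}{3+\kappa}\enspace.
\]
If $\kappa=0$, the two exponents are at least $1$ and $2/3$. For every
$\rho<2/(2+\kappa)$, the algorithm of Section~\ref{subsec:algo} attains $\rho$
with a base learner as in Proposition~\ref{prop:base}(i). When the budget is
rounded down to a power of two, it satisfies, for every $\eta\in\F$ and every
marginal $\Pi$,
\begin{equation}
\label{eq:ae}
\E\,\Ex_\tau(\hat g)=O(N^{-\rho})\qquad\text{for almost every }\tau\in[0,1]
\enspace.
\end{equation}
\end{theo}

Three comments are in order. First, for $0<\kappa<\infty$ we have
$1/\rho_{\rm pas}-1/\rho_{\rm act}=1/2$. At the level of exponents, active
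learning divides the number of labels needed for an excess risk $\varepsilon$
by exactly $\varepsilon^{-1/2}$, whatever the model. Second, the lower bound
covers all sampling strategies, so none has a better exponent than rejection.
Third, the condition $\kappa>0$ cannot be dropped. A model with one element
has $\kappa=0$ and needs no labels.

It remains to compute $\kappa$. By a H\"older or Sobolev ball we mean the set
of continuous $f:[0,1]^d\to[0,1]$ such that $f-1/2$ has norm at most $L>0$ in
$C^\beta$ or in $W^{\beta,p}$.

\begin{theo}
\label{theo:smooth}
\begin{enumerate}
\item[(i)] Let $\X$ be a metric space that can be covered by $Ch^{-d}$ balls of
radius $h$ for every $h\leq1$, where $d\geq1$ is real. The $L$-Lipschitz
functions from $\X$ to $[0,1]$ have $\kappa\leq d-1$.
\item[(ii)] Let $\F$ be a H\"older ball with $\beta>0$, or a Sobolev ball with
$\beta$ a positive integer, $1\leq p<\infty$ and $\beta p>d$. Then
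\[
\kappa=\frac{d-\beta\wedge1}{\beta}\qquad\text{and}\qquad
\rho_{\rm act}(\F)=\frac{2\beta}{2\beta+d-\beta\wedge1}\enspace.
\]
\item[(iii)] Let $\F$ be as in (ii) and let $\Pi$ be uniform. There is $c>0$
such that, for all large $N$ and every active learner, some $\eta\in\F$ gives
$\E\,\Ex_\tau(\hat g)\geq cN^{-2\beta/(2\beta+d-\beta\wedge1)}$ on a set of
thresholds of outer measure at least $c$. For passive learners the same holds
with $cN^{-2\beta/(2\beta+d)}$.
\end{enumerate}
\end{theo}

The upper bounds on $\kappa$ come from a discrete coarea argument, in the
spirit of quantitative Sard theorems \citep{Yomdin83}. The Sobolev case uses
the adaptive partitions of \citet{BS67}.

\begin{rem}
\label{rem:scope}
Exceptional thresholds must be allowed. At $\tau=1/2$, the lower bound of
\citet{LCK17} for unrestricted marginals gives the smaller exponent
$2\beta/(2\beta+d)$ on H\"older balls. Also, the lower bounds in
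Theorem~\ref{theo:main} use marginals that depend on the threshold, as
Definition~\ref{def:rate} permits. Theorem~\ref{theo:smooth}(iii) shows that
one fixed marginal suffices for the active lower bound on smoothness classes.
We do not claim this for every model.
\end{rem}

\section{Practical considerations}
\label{sec:practical}

\subsection{Uncertain region}

The marginal need not be known, and no instance has to be labeled twice. To
perform $\Fit(A,\sigma)$, scan $nN$ fresh unlabeled points and request the
labels of the first $n$ that fall in $A$. If $\Pi(A)\geq2/N$, Chernoff's bound
shows that this succeeds with probability at least $1-e^{-n/4}$. If
$\Pi(A)<2/N$, any output has excess risk at most $2/N$ on $A$. Thus
Theorem~\ref{theo:oracle} holds with $N^2$ unlabeled points, after adding
$2/N$ to $a$ and $e^{-n/4}$ to $\zeta$. Membership in $A$ is decided by
evaluating the classifiers already trained.

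\subsection{Illustrative example}

The base learner used for a general model is not computationally efficient.
For the model of \citet{DHNS22}, decision trees suffice. Let $\G_m$ be the set
of classifiers on $[0,1]^d$ that are constant on the leaves of a tree of dyadic
cubes with at most $m$ nodes. Listing the nodes in preorder shows that
$\#\G_m\leq3^{m+1}$. For fixed $d$, the empirical risk can be minimized over
$\G_m$ in polynomial time by dynamic programming
\citep[see][for dyadic trees]{SN06}. Let the base learner select
$m\in\{1,2,4,\dots,2^K\}$ as in Proposition~\ref{prop:base}(iii). The only
inputs of the resulting algorithm are $N$ and $\tau$.

\begin{cor}
\label{cor:trees}
Let $\eta$ be $\beta$-H\"older on $[0,1]^d$ with $\beta\leq1$, let $\Pi$ be
arbitrary, and let $\delta\in(0,1)$. Outside a set of thresholds of measure at
most $\delta$, this algorithm satisfies
\[
\E\,\Ex_\tau(\hat g)=\widetilde O\big(\delta^{-2}N^{-2\beta/(\beta+d)}\big)
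\enspace.
\]
\end{cor}

Take $\beta=1$, $\delta=1/\log^2N$ and budgets that are powers of two. The
Borel--Cantelli lemma then gives $\widetilde O(N^{-2/(d+1)})$ at almost every
threshold. Of the three assumptions of \citet{DHNS22}, only the Lipschitz
condition is used.

\subsection{Abstention in the final classifier}

Suppose that the output may abstain at a cost $\tau<1/2$. Run the algorithm
at $\tau$ and at $1-\tau$, with half of the budget each, and abstain where the
two outputs $g_1,g_2$ disagree. The conditional loss is at most
$\eta+(\tau-\eta)g_1+(1-\tau-\eta)g_2$, with equality for Chow's rule. Hence
the excess risk over Chow's rule is at most
$\Ex_\tau(g_1)+\Ex_{1-\tau}(g_2)$, and \eqref{eq:ae} also holds for almost
every cost of abstention.

\section{Conclusion and perspectives}
\label{sec:conclusion}

At a typical threshold, the active and passive exponents of a nonparametric
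model are both determined by the complexity of its level sets, and rejection
attains the active one. Two problems are left open. One is to characterize the
active exponent of a general model when the marginal must be chosen before the
threshold. We have shown that it is at least $2/(2+\kappa)$, with equality for
H\"older and Sobolev balls. The other is to compute $\kappa$ for models without
a local structure, such as neural networks with bounded weights. We have not
studied the algorithm numerically, nor optimized its logarithmic factors.

\appendix
\section*{Appendix}

We first establish the technical results, and then prove the three theorems
and their corollaries.

\section{Technical results}

\begin{lem}[Empirical risk minimization]
\label{lem:erm}
Fix $\sigma\in[0,1]$, a set $A$ with $\Pi(A)>0$, a set $\G$ of at most $G$
classifiers, and $g^\circ\in\G$. Let $\tilde g$ minimize
$\sum_i(\sigma-Y_i)g(X_i)$ over $\G$, for $n$ labeled points from
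$\Pi(\cdot|A)$. With probability at least $1-\zeta$, for all $u\in(0,1]$,
\[
\Ex_\sigma(\tilde g;A)\leq3\Ex_\sigma(g^\circ;A)
+u\,\Pi(A\cap\{|\eta-\sigma|\leq u\})+\Pi(A)\frac{6\log(G/\zeta)}{nu}\enspace.
\]
\end{lem}

\begin{proof}
Put $Q=\Pi(\cdot|A)$, $e(g)=\Ex_\sigma(g;A)/\Pi(A)$ and $x=\log(G/\zeta)/n$.
The variable $(\sigma-Y)(g-g^\circ)(X)$ lies in $[-1,1]$. It has mean
$e(g)-e(g^\circ)$ and second moment at most $Q(g\neq g^\circ)$. By Bernstein's
inequality and a union bound, with probability at least $1-\zeta$,
\[
e(\tilde g)-e(g^\circ)\leq\sqrt{2xQ(\tilde g\neq g^\circ)}+2x
\leq\frac u2Q(\tilde g\neq g^\circ)+\frac{3x}{u}
\qquad\text{for all }u\in(0,1]\enspace.
\]
Where $\tilde g$ and $g^\circ$ disagree, one of them differs from
$g^*_\sigma$. Hence
$Q(\tilde g\neq g^\circ)\leq Q(|\eta-\sigma|\leq u)+(e(\tilde g)+e(g^\circ))/u$.
Substitute this bound and rearrange.
\end{proof}

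\begin{proof}[Proof of Proposition~\ref{prop:base}]
(i) Let $g^\circ$ attain the minimum in the definition of $a$. Then
\[
3\Ex_\sigma(g^\circ;A)\leq a+3t\,\Pi(A\cap\{|\eta-\sigma|<t\})\enspace.
\]
If $u\geq6t$, the last term is at most
$\frac u2\Pi(A\cap\{|\eta-\sigma|\leq u\})$. Otherwise it is at most
$18t^2\Pi(A)/u$. Conclude by Lemma~\ref{lem:erm} with $u/2$.

(ii) Where the plug-in rule errs, $|\eta-\sigma|\leq|\hat\eta-\eta|$. At such a
point,
$|\eta-\sigma|\leq u\one_{\{|\eta-\sigma|\leq u\}}+(\hat\eta-\eta)^2/u$.

(iii) Condition on the first part of the sample. Apply Lemma~\ref{lem:erm} to
the $H$ candidates and \eqref{eq:base} to the good candidate, both with $u/4$.
\end{proof}

We use the sample compression theorem for partial concept classes of
\citet{AHHM21}, which is proved by boosting the one-inclusion predictor. We
state it for the partial concepts that equal $1$ on $\{f\geq\sigma+t\}$, equal
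$0$ on $\{f\leq\sigma-t\}$ and are undefined elsewhere.

\begin{lem}[Compression; \citealp{AHHM21}]
\label{lem:compression}
Suppose that $\VC_{\sigma,t}(\F')\leq V<\infty$, and let $m\geq1$. There are an
integer $1\leq\ell\leq C(V+1)\log(2m)$, with $C$ absolute, and a map $\Psi$ from
$(\X\times\{0,1\})^\ell$ to classifiers, with the following property. For all
$f\in\F'$ and $x_1,\dots,x_m\in\X$, there are indices $i_1,\dots,i_\ell$, not
necessarily distinct, such that
$\Psi\big((x_{i_j},\one_{\{f(x_{i_j})\geq\sigma\}})_{j\leq\ell}\big)$ agrees with
$\one_{\{f\geq\sigma\}}$ at every $x_i$ with $|f(x_i)-\sigma|\geq t$.
\end{lem}

The next lemma builds a finite set of classifiers from unlabeled data. A
related construction appears in \citet{HKLM22}.

\begin{lem}[A finite set of classifiers]
\label{lem:dictionary}
In Lemma~\ref{lem:compression}, let $m=N$ and suppose that $\ell\leq N/2$.
From $N$ independent points with law $\Pi$, one can build a set $\G$ of at most
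$(2N)^\ell$ classifiers such that, for each $\eta\in\F'$, with probability at
least $1-N^{-2}$,
\[
\min_{g\in\G}\Ex_\sigma\big(g;\{|\eta-\sigma|\geq t\}\big)\leq
\epsilon:=\frac{2(\ell+2)\log N}{N}\enspace.
\]
\end{lem}

\begin{proof}
Let $\G$ consist of the images under $\Psi$ of all $\ell$-tuples of sample
points, with all labelings. Fix a tuple of indices, and let $g$ be the image
obtained with the labels $g^*_\sigma$. The set
$\{g\neq g^*_\sigma,\ |\eta-\sigma|\geq t\}$ is independent of the other sample
points, which number at least $N/2$. The probability that it has mass greater
than $\epsilon$ and contains none of them is at most
$e^{-\epsilon N/2}=N^{-\ell-2}$. There are $N^\ell$ tuples. By
Lemma~\ref{lem:compression}, for one of them this set contains no sample
point. Since $|\eta-\sigma|\leq1$, the claim follows.
\end{proof}

A \textit{partition tree} is a finite rooted tree of nonempty subsets of $\X$,
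with root $\X$, in which the children of each internal node partition it. A
\textit{pruning} is obtained by deleting all descendants of some nodes. Write
$\osc_Qf=\sup_Qf-\inf_Qf$.

\begin{lem}[Coarea bound]
\label{lem:coarea}
Let $\T$ be a partition tree, and let $\mathcal P$ be a finite-dimensional
space of functions that contains the constants. Suppose that each $f\in\F$ has
a pruning $\T_f$ such that, on each leaf of $\T_f$, the function $f$ is
uniformly within $t/2$ of an element of $\mathcal P$, and
\[
\sum_{Q\in\T_f,\ Q\text{ not the root}}\osc_{{\rm parent}(Q)}f\leq W\enspace.
\]
Let $b=\lfloor1+W/\delta\rfloor$. For each $f$ there is a Borel set
$T_f\subset[0,1]$ with $|T_f|\geq1-\delta$ such that, for $\tau\in T_f$, the rule
$\one_{\{f\geq\tau\}}$ agrees on $\{|f-\tau|\geq t\}$ with a classifier of the
following form: on each leaf of a pruning of $\T$ with at most $b$ nodes, it
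equals $\one_{\{\pi>0\}}$ for some $\pi\in\mathcal P$. Moreover,
\[
V(t,\delta)\leq Cb\log(2b\,\#\T)\enspace,
\]
where $C$ depends only on $\dim\mathcal P$.
\end{lem}

\begin{proof}
Given $\tau$, keep the root and each node of $\T_f$ whose parent $Q'$ satisfies
$\inf_{Q'}f\leq\tau\leq\sup_{Q'}f$. These intervals are nested along branches,
so the kept nodes form a pruning. The integral over $\tau$ of the number of
kept nodes other than the root is at most $W$. By Markov's inequality, the set
$T_f$ of thresholds at which at most $b$ nodes are kept has measure at least
$1-\delta$.

Consider a leaf of the kept tree. If $f-\tau$ has a constant strict sign on
it, take $\pi=\pm1$. Otherwise it is a leaf of $\T_f$, and we take for $\pi$
the approximation of $f$ minus $\tau$. This proves the first claim.

The sets $\{\pi>0\}$ have VC dimension at most $\dim\mathcal P$. By Sauer's
lemma, our classifiers produce at most
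$[(\#\T+1)(m+1)^{\dim\mathcal P}]^b$ labelings of $m$ points. If these points
are $(\tau,t)$-shattered by $\{f:\tau\in T_f\}$, this number is at least $2^m$.
Solving for $m$ gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{theo:oracle}}

We may assume that $r\leq1$ and $M=M(\tau)<\infty$. Each call uses fresh data
on a set determined by the past. Hence \eqref{eq:base} holds for all calls,
with probability at least $1-\Gamma\zeta$; the calls that return a constant by
convention have no excess risk. Outside this event we bound the excess risk by
one, and we work on the event from now on.

Put $s_k=2^{-k}$, $\varepsilon_k=\Pi(A_k)$ and $J'=J+1$. By \eqref{eq:base}
with $u=r$, any call on a subset of $A_k$ has excess risk, on that subset and at
its own level, at most
\begin{equation}
\label{eq:slow}
a+2\varepsilon_kr\enspace.
\end{equation}

\begin{lem}[Accepted points]
\label{lem:accepted}
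For $1\leq k\leq K$,
\[
\Ex_\tau(\hat g;A_k\setminus A_{k+1})\leq
2\min\Big(a+2\varepsilon_kr,\ 6a+\frac{24K\varepsilon_kr^2}{s_k}\Big)\enspace.
\]
\end{lem}

\begin{proof}
Assume that $\varepsilon_k>0$. We treat $U_J$, the case of $D_J$ being
symmetric. Let $\sigma_j=\tau+s_k2^{-j}$, and let $e_j$ be the excess risk at
level $\sigma_j$ on $U_{j-1}$ of the call that defines $U_j$. That classifier
equals $1$ on $U_j$, so
\begin{equation}
\label{eq:deficit}
\int_{U_j}(\sigma_j-\eta)_+\,d\Pi\leq e_j\enspace.
\end{equation}
In particular $\Ex_\tau(\hat g;U_J)\leq e_J$, and \eqref{eq:slow} gives the
first term of the minimum.

For $j\geq1$, let $h_j=\sigma_{j-1}-\sigma_j=s_k2^{-j}$. If $u\leq h_j/2$,
then \eqref{eq:deficit} at index $j-1$ gives
\[
\Pi(U_{j-1}\cap\{|\eta-\sigma_j|\leq u\})\leq2e_{j-1}/h_j\enspace.
\]
Apply \eqref{eq:base} with $u=\theta h_j/2$, where $0<\theta\leq1$. Since
$2^J\leq2K$,
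\[
e_j\leq\theta e_{j-1}+\frac b\theta,\qquad\text{where }
b=a+\frac{4K\varepsilon_kr^2}{s_k}\enspace.
\]
Let $z_j=\max(e_j,b)/(4b)$. The choice $\theta=\sqrt{b/\max(e_{j-1},b)}$ yields
$z_j\leq\sqrt{z_{j-1}}$. By \eqref{eq:slow}, $e_0\leq b/r$, so
$z_0\leq1/r\leq2^{K/2}$. As $2^J\geq K$, we get $z_J\leq\sqrt2$, and therefore
$e_J\leq6b$.
\end{proof}

\begin{lem}[Rejection rates]
\label{lem:rejected}
Let $s_*=\max(16J'r,\sqrt{J'a/M})$. For $1\leq k\leq K+1$,
\[
\varepsilon_k\leq16M\max(s_k,s_*)\enspace.
\]
\end{lem}

\begin{proof}
A point of $A_{k+1}$ with $\eta\geq\tau+2s_k$ left the sets $U_j$ at one of
$J'$ calls. That call misclassified it, and $\eta-\sigma_j\geq s_k$ there. By
\eqref{eq:slow}, such points have mass at most $J'(a+2\varepsilon_kr)/s_k$. The
same holds for the points with $\eta\leq\tau-2s_k$. Hence
\[
\varepsilon_{k+1}\leq2Ms_k+\frac{2J'a}{s_k}+\frac{4J'r}{s_k}\,\varepsilon_k
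\enspace.
\]
If $s_k\geq s_*$ and $\varepsilon_k\leq16Ms_k$, the right-hand side is at most
$8Ms_k=16Ms_{k+1}$. Since $\varepsilon_1=1\leq16Ms_1$, the bound
$\varepsilon_k\leq16Ms_k$ holds up to and including the first $k$ with
$s_k<s_*$. For later indices, use that $(\varepsilon_k)$ is nonincreasing.
\end{proof}

By the two lemmas, a step with $s_k\geq s_*$ contributes at most
$C(a+KMr^2)$ to the excess risk. If $s_k<s_*$, then
\[
2\varepsilon_kr\leq32Ms_*r\leq512J'Mr^2+32r\sqrt{J'Ma}\leq528J'Mr^2+16a\enspace,
\]
so the step again contributes at most $C(a+KMr^2)$. The same bound holds for
the final call, by \eqref{eq:slow} and because $s_{K+1}<r\leq s_*$. Summing the
$K+1$ contributions proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:average}]
Use Proposition~\ref{prop:base}(i) with $t=0$ and $\zeta=N^{-2}$, and bound the
maximum that defines $a$ by a sum. This sum has $O(\log N)$ terms, each of
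which is a translate of $\tau\mapsto\min_\G\Ex_\tau$. Integrating gives the
first term of the corollary. For the second, recall that the excess risk is at
most one. By \eqref{eq:HL}, for $x\geq1/N$,
\[
\int_0^1\min(1,xM(\tau))\,d\tau\leq\int_0^1\min(1,6x/y)\,dy\leq Cx\log N\enspace.
\]
Take $x=Cr^2\log^2N$ and use $1/n\leq C\log^2N/N$.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}}

\subsection{Upper bounds}

Suppose that $\kappa<\infty$ and fix $\kappa'>\kappa$. There is $\gamma_0>0$
such that $V(t,t^{\gamma_0})\leq t^{-\kappa'}$ for all small $t$. Given $t$, let
$(T_f)$ attain $V(t,t^{\gamma_0})$. For each level $\sigma$ that is needed,
build $\G_\sigma$ by Lemma~\ref{lem:dictionary} from the class
$\{f:\sigma\in T_f\}$. This uses no labels. For both choices of $t$ below,
$\ell=\widetilde O(t^{-\kappa'})$ is at most $N/2$ for large $N$.

\paragraph{Active learning.}
Let $t=N^{-1/(2+\kappa')}$, so that $t^{-\kappa'}/N=t^2$. The set
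$T=\{\tau:\Lambda(\tau)\subset T_\eta\}$ has measure at least
$1-Ct^{\gamma_0}\log N$ and does not depend on $\Pi$. Let $\tau\in T$. With
probability at least $1-CN^{-2}\log N$, the conclusion of
Lemma~\ref{lem:dictionary} holds at all levels of $\Lambda(\tau)$. Given such
sets $\G_\sigma$, Proposition~\ref{prop:base}(i) with $\zeta=N^{-2}$ yields
$a=\widetilde O(t^2)$ and $r^2=\widetilde O(t^2)$. By
Theorem~\ref{theo:oracle},
\[
\E\,\Ex_\tau(\hat g)=\widetilde O\big(M(\tau)N^{-2/(2+\kappa')}\big)\enspace.
\]
Taking $\kappa'$ close to $\kappa$ and then $\gamma$ small shows that every
$\rho<2/(2+\kappa)$ is attainable.

The measures of the exceptional sets are summable along powers of two. By the
Borel--Cantelli lemma, almost every $\tau$ lies in finitely many of these sets.
By \eqref{eq:HL}, almost every $\tau$ has $M(\tau)<\infty$. This proves
\eqref{eq:ae}.

\paragraph{Passive learning.}
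Let $t=N^{-1/(3+\kappa')}$ and minimize the empirical risk over $\G_\tau$ with
$N$ labels. For $\tau\in T_\eta$, with probability at least $1-N^{-2}$, some
$g^\circ\in\G_\tau$ has
$\Ex_\tau(g^\circ)\leq M(\tau)t^2+\widetilde O(t^3)$. Lemma~\ref{lem:erm} with
$u=t$ and $\zeta=N^{-2}$ gives an expected excess risk
$\widetilde O(M(\tau)t^2)$. Thus $\rho_{\rm pas}\geq2/(3+\kappa)$.

\subsection{Lower bounds}

A large shattered set is not enough for a sharp lower bound. The shattering
functions may take values far from the threshold, in which case a single label
is very informative. Without convexity, we cannot shrink them towards the
threshold. We use level sets at a coarser scale $s$ to locate the informative
points, and remove those points from the support of the marginal.

\begin{lem}[From a learner to the dimension]
\label{lem:converse}
Let $\delta<1/7$ and $0<t\leq s\leq\delta/2$. Consider a learner with budget
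$N$. Suppose that each $\eta\in\F$ has a Borel set $T_\eta\subset[0,1]$ with
$|T_\eta|\geq1-\delta$ such that $\E\,\Ex_\tau(\hat g)\leq t^2/400$ whenever
$\tau\in T_\eta$ and $M(\tau)\leq1/\delta$. Then $V(t,7\delta)\leq CN$ and
\begin{equation}
\label{eq:converse}
V(t,7\delta)\leq C\Big((1+V(s,\delta))\log^2(2N)+\log\frac1t
+\frac{Nt^\omega s^2}{\delta}\Big)\enspace,
\end{equation}
where $C$ is absolute, $\omega=0$ for an active learner and $\omega=1$ for a
passive one.
\end{lem}

\begin{proof}
Fix $x_0\in\X$ and a family $(S_f)$ that attains $V(s,\delta)$. Let
\[
T'_f=\big\{\tau\in T_f\cap[\delta,1-\delta]:\ |f(x_0)-\tau|\geq\delta,\
\tau-2s\in S_f,\ \tau+2s\in S_f\big\}\enspace.
\]
Then $|T'_f|\geq1-7\delta$. Fix $\tau$, and suppose that
$\F'=\{f:\tau\in T'_f\}$ $(\tau,t)$-shatters $x_1,\dots,x_m$, through functions
$f_v$, $v\in\{-1,1\}^m$. After discarding at most one point, we may assume that
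none of these points is $x_0$. It suffices to bound $m$.

\smallskip\noindent\emph{Step 1: an information bound.}
Let $B\subset\{1,\dots,m\}$, and let $\Sigma$ be a set of sign vectors that all
agree outside $B$. Let $\Pi$ give mass $t/m$ to each $x_i$ with $i\in B$, and
the remaining mass to $x_0$. The mass of $\{|f_v-\tau|\leq u\}$ is zero for
$u<t$, and at most $t$ for $u<\delta$. Hence $M(\tau)\leq1/\delta$ for each
$f_v$, and the hypothesis on the learner applies.

Each error at a point $x_i$ with $i\in B$ costs at least $t^2/m$. By Markov's
inequality, the output of the learner determines $v\in\Sigma$ up to $m/100$
coordinates, with probability at least $3/4$. A Hamming ball of this radius has
at most $2^{m/10}$ elements. Let $v$ be uniform on $\Sigma$, and let $I$ be the
mutual information between $v$ and the observations. Fano's inequality gives
\begin{equation}
\label{eq:fano}
\tfrac34\log\big(2^{-m/10}\,\#\Sigma\big)\leq I+\log2\enspace.
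\end{equation}
Given the past, the law of the next instance does not depend on $v$, so
$I\leq N\log2$. Taking $B=\{1,\dots,m\}$ and $\Sigma=\{-1,1\}^m$ proves that
$m\leq CN$.

\smallskip\noindent\emph{Step 2: removal of the informative points.}
Assume that $V(s,\delta)<\infty$. By the definition of $T'_f$, we have
$\VC_{\tau\pm2s,s}(\F')\leq V(s,\delta)$. Lemma~\ref{lem:compression}
associates with each $v$ two classifiers $g_v^+$ and $g_v^-$, each taken from a
list of size at most $(2m)^\ell$, with $\ell\leq C(1+V(s,\delta))\log(2m)$. At
the points $x_1,\dots,x_m$ they satisfy
\begin{align*}
g_v^+=1&\ \Rightarrow\ f_v>\tau+s,&g_v^+=0&\ \Rightarrow\ f_v<\tau+3s,\\
g_v^-=0&\ \Rightarrow\ f_v<\tau-s,&g_v^-=1&\ \Rightarrow\ f_v>\tau-3s.
\end{align*}
Divide $[0,1]$ into $\lceil t^{-3}\rceil$ intervals of equal length. Group the
vectors $v$ according to $g_v^+$, $g_v^-$ and the interval that contains
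$f_v(x_0)$. There are at most $Z=(2m)^{2\ell}\lceil t^{-3}\rceil$ groups. If
$Z\geq2^{m/2}$, then $m$ is bounded by the first two terms of
\eqref{eq:converse}, because $m\leq CN$.

Otherwise some group $\Sigma$ has at least $2^{m/2}$ elements. Let $g^\pm$ be
its two classifiers, and let
\[
B=\{i:\ g^+(x_i)=0,\ g^-(x_i)=1\}\enspace.
\]
The vectors of $\Sigma$ agree outside $B$, and $|f_v(x_i)-\tau|<3s$ for all
$v\in\Sigma$ and $i\in B$.

\smallskip\noindent\emph{Step 3: the information carried by a label.}
Take the marginal of Step~1 for this $B$. Consider the reference experiment in
which labels are Bernoulli$(\tau)$ at the points $x_i$, $i\in B$, and
Bernoulli$(q)$ at $x_0$, where $q$ is the midpoint of the common interval.
Recall that
$\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))\leq(x-y)^2/(y(1-y))$. For
$v\in\Sigma$, the divergence of one label from the reference is therefore at
most $18s^2/\delta$ at $x_i$, $i\in B$, and at most $t^3$ at $x_0$. A passive
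request falls outside $x_0$ with probability at most $t$. The mutual
information is at most the mean divergence from the reference experiment, so
the chain rule gives
\[
I\leq N\big(18t^\omega s^2/\delta+t^3\big)\leq19Nt^\omega s^2/\delta\enspace.
\]
By \eqref{eq:fano}, $m\leq C(1+Nt^\omega s^2/\delta)$. This proves
\eqref{eq:converse}.
\end{proof}

Suppose now that $\rho>0$ is attainable, with the constant $\gamma_1$ in
Definition~\ref{def:rate}. Fix $\theta\in(0,1)$ and
$0<\gamma<\min(1-\theta,2\gamma_1/\rho)$. For small $t$, the hypotheses of
Lemma~\ref{lem:converse} hold with
\[
N=\lceil(400/t^2)^{1/\rho}\rceil,\qquad s=t^{1-\theta},\qquad
\delta=t^\gamma/7\enspace.
\]
Its first conclusion gives $\kappa\leq2/\rho$. In particular, both minimax
exponents vanish when $\kappa=\infty$. Since $\delta\geq s^{2\gamma/(1-\theta)}$
for small $t$, its second conclusion gives
\[
\kappa(\gamma)\leq\max\Big\{(1-\theta)\,\kappa\Big(\frac{2\gamma}{1-\theta}\Big),\
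\frac2\rho-\omega-2(1-\theta)+\gamma\Big\}\enspace.
\]
Let $\gamma\downarrow0$. If $0<\kappa<\infty$, then $(1-\theta)\kappa<\kappa$,
and so $\kappa\leq2/\rho-\omega-2(1-\theta)$. Letting $\theta\downarrow0$ yields
$\rho\leq2/(2+\omega+\kappa)$. This completes the proof. \qed

\section{Proof of Theorem~\ref{theo:smooth}}

In this section the constants may depend on the model.

\subsection{Upper bounds on the level exponent}

We apply Lemma~\ref{lem:coarea}. In each case $\#\T$ is polynomial in $1/t$, so
a bound $W\leq Ct^{-\kappa_0}\log(1/t)$ implies $\kappa\leq\kappa_0$.

\paragraph{Lipschitz functions.}
Choose $2^{-i}$-nets of size at most $C2^{id}$ for $1\leq i\leq i_0$, where
$2^{-i_0}$ is a sufficiently small multiple of $t$. Assign each point of $\X$
to a nearest point of the finest net, and each net point to a nearest point of
the previous net. This defines a partition tree with at most $C2^{id}$ nodes at
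depth $i\geq1$, each of diameter at most $4\cdot2^{-i}$. Take $\T_f=\T$, and let
$\mathcal P$ consist of the constants. Then
$W\leq C\sum_{i\leq i_0}2^{i(d-1)}\leq Ct^{-(d-1)}\log(1/t)$, which proves (i).

\paragraph{H\"older balls.}
Let $\T_f=\T$ be the tree of dyadic cubes down to depth $i_0$, where
$2^{-i_0\beta}$ is a sufficiently small multiple of $t$. Let $\mathcal P$ be the
polynomials of degree less than $\beta$. Taylor's formula gives the required
approximation. The oscillation on a cube of depth $i$ is at most
$C2^{-i(\beta\wedge1)}$, so
\begin{equation}
\label{eq:Wholder}
W\leq Ct^{-(d-\beta\wedge1)/\beta}\log(1/t)\enspace.
\end{equation}

\paragraph{Sobolev balls.}
Let $Q$ be a dyadic cube of depth $i$. By the Bramble--Hilbert lemma, $f$ is
uniformly within $C2^{-i(\beta-d/p)}|f|_{W^{\beta,p}(Q)}$ of a polynomial of
degree less than $\beta$ on $Q$. Build $\T_f$ by splitting a cube whenever this
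quantity exceeds $t/2$. The $p$-th power of the seminorm is additive over
disjoint cubes. Hence the number $m_i$ of cubes split at depth $i$ satisfies
\[
m_i\leq\min\big(2^{id},\ Ct^{-p}2^{-i(\beta p-d)}\big)\leq Ct^{-d/\beta}\enspace,
\]
and $m_i=0$ for $i\geq C\log(1/t)$. Let $\T$ be the full dyadic tree of that
depth.

Since $\beta p>d$, the space $W^{\beta,p}$ embeds in $W^{1,q}$ for some
$q\in(d,\infty)$. Morrey's inequality gives
\[
(\osc_Qf)^d\leq C\,\mathrm{vol}(Q)^{1-d/q}\Big(\int_Q|\nabla f|^q\Big)^{d/q}
\enspace.
\]
By H\"older's inequality, $\sum_Q(\osc_Qf)^d\leq C$ over any family of disjoint
cubes. The oscillations on the cubes split at depth $i$ therefore sum to at
most $Cm_i^{1-1/d}$. Each such cube has $2^d$ children, so
$W\leq Ct^{-(d-1)/\beta}\log(1/t)$.

\subsection{Lower bounds for the uniform marginal}

Divide $[0,1]^d$ into cubes of side $h$, where $1/h$ is a large integer. Call
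the concentric cube of side $h/2$ the \emph{core} of a cube $Q$. Let
$\varphi_Q$ be rescaled copies of one smooth bump with values in $[0,1]$,
supported in the interior of $Q$ and equal to $1$ on its core. Put
\[
\eta_0(x)=\tfrac12+c_0(x_1-\tfrac12),\qquad u=c_0h^\beta,\qquad
\eta_v=\eta_0+u\sum_Qv_Q\varphi_Q,\qquad v_Q\in\{-1,1\}\enspace.
\]
For a small enough constant $c_0\leq1/8$, all $\eta_v$ belong to $\F$ and take
values in $[1/4,3/4]$.

Let $T_0$ be the set of thresholds $\tau=\frac12+c_0(z-\frac12)$ such that
$z\in[1/4,3/4]$ is within $h/8$ of the midpoint of a grid interval. Then
$|T_0|\geq c$. Fix $\tau\in T_0$ and consider the slab $\{|x_1-z|\leq u\}$. If
$u<2h$, select the layer of cubes that contains $\{x_1=z\}$. Otherwise select
all cubes contained in the slab. In both cases we obtain
$m\geq c\max(u,h)h^{-d}$ cubes. Their cores contain subsets $S_Q$ of the slab,
of a common volume at least $ch^{d-1}\min(u,h)$. The union $S$ of these subsets
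has volume at least $cu$, and $v_Q(\eta_v-\tau)\geq u/2$ on $S_Q$.

Let $P_v$ be the law of the observations, let $N_Q$ be the number of requests
that fall in $Q$, and let $v^Q$ be $v$ with the sign of $Q$ reversed. The chain
rule gives $\mathrm{KL}(P_v,P_{v^Q})\leq Cu^2\E_vN_Q$. Averaged over the
selected cubes, this is at most $Cu^2N/m$ for an active learner, and at most
$Cu^2Nh^d$ for a passive one. We make it at most $1/2$ by taking for $h$ a small
multiple of
\[
N^{-1/(2\beta+d-\beta\wedge1)}\quad\text{(active)}\qquad\text{or}\qquad
N^{-1/(2\beta+d)}\quad\text{(passive)}\enspace.
\]
By the inequalities of Pinsker and Jensen, the total variation between $P_v$
and $P_{v^Q}$ is then at most $1/2$ on average over $v$ and the selected $Q$.

At a point of $S_Q$, the probabilities of error under $v$ and $v^Q$ sum to at
least one minus this total variation. Hence the expected fraction of $S$ that is
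misclassified is at least $1/4$ on average over $v$. It is therefore at least
$1/8$ for at least one eighth of the vectors $v$, and these vectors have
$\E_v\Ex_\tau(\hat g)\geq cu^2$.

For each $v$, take a measurable hull of the set of thresholds at which this
last inequality holds. Every $\tau\in T_0$ lies in at least one eighth of these
finitely many hulls, so one of them has measure at least $|T_0|/8$. This
proves (iii).

By \eqref{eq:HL}, Definition~\ref{def:rate} excludes thresholds of measure at
most $7N^{-\gamma}$ for a given distribution. So (iii) implies
$\rho_{\rm act}\leq2/(2+\kappa_0)$, where $\kappa_0=(d-\beta\wedge1)/\beta$.
Theorem~\ref{theo:main} gives $\rho_{\rm act}\geq2/(2+\kappa)$, and we have shown
that $\kappa\leq\kappa_0$. All three inequalities are therefore equalities,
which proves (ii). \qed

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
Let $t=N^{-\beta/(\beta+d)}$ and $\delta'=\delta/(4(K+J)+2)$. Apply
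Lemma~\ref{lem:coarea} with $\delta'$, with the constants for $\mathcal P$, and
with \eqref{eq:Wholder}. For $\sigma\in T_\eta$, a dyadic tree with at most
$b=\widetilde O(Nt^2/\delta)$ nodes agrees with $g^*_\sigma$ on
$\{|\eta-\sigma|\geq t\}$. If $b>N$, the claimed bound is trivial, so assume that
$b\leq N$.

Outside a set of thresholds of measure at most $\delta$, we have
$\Lambda(\tau)\subset T_\eta$ and $M(\tau)\leq12/\delta$. For such $\tau$, parts
(i) and (iii) of Proposition~\ref{prop:base} with $\zeta=N^{-2}$ give
Assumption~\ref{ass:base} with $a=0$ and $r^2=\widetilde O(t^2/\delta)$.
Theorem~\ref{theo:oracle} then gives the result.
\end{proof}

\end{document}
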